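# Survivorship Bias in Preconditioned SGD: Last Iterates, Earlier Iterates, and the Conditional Noise Floor

Claude

*Autonomous unpublished manuscript*

## Abstract

Local guarantees for stochastic gradient descent (SGD) are often conditioned on the iterates staying in a basin. Scott et al. (2026) bound this conditional loss by the usual noise floor $C$, uniformly in the horizon, under the extra hypothesis that conditioning preserves the moment bounds of the stochastic gradient. We determine what holds without that hypothesis.

We consider a Polyak–Łojasiewicz (PL) basin whose smoothness and quadratic growth extend to twice its radius, with the initial loss and $C$ at most half the barrier height. The bound remains valid at the last iterate, with the same constants. At earlier iterates it can fail by an unbounded factor, even with rank-one additive Gaussian noise and a condition number near one. For unbiased noise of bounded variance, the long-run conditional time average is $O(CR/\log 2R)$, where $R$ is the ratio of the smoothness and quadratic-growth constants.

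Our main result is a matching lower bound. It holds whenever $R$ lies between a universal constant and the PL condition number $\kappa$, and $C$ is at most a small universal fraction of the barrier. It uses a globally PL objective in dimension at most $\kappa$ and additive i.i.d. noise whose law depends on the stepsize. For $R=\kappa$, conditioning on survival thus changes the linear dependence of the floor on $\kappa$ to $\kappa^2/\log\kappa$.

## 1 Introduction

The late stage of stochastic training is commonly summarized by a contraction rate and a noise floor. Consider the preconditioned iteration

$$
w_{k+1}=w_k-\alpha\mathbf M^{-1}g_k,\qquad \mathbf M\succ0,
$$

where $g_k$ is a stochastic gradient of $F$, and write $U_k=F(w_k)-F_*$. Suppose that, in the geometry of $\mathbf M$, the objective is $L$-smooth and $\mu$-PL and the noise is unbiased with variance at most $K$. For $\alpha\le1/L$, the standard analysis (Karimi et al., 2016; Bottou et al., 2018) gives

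$$
\mathbb E\,U_k\le b_k:=C+(1-\rho)^{k-1}(U_1-C),\qquad \rho=\alpha\mu,\quad C=\tfrac12\alpha\kappa K,\quad \kappa=L/\mu. \tag{1}
$$

For nonconvex losses these assumptions are usually credible only in a basin around a set of minimizers. Let $\tau$ be the exit time from that basin. Scott et al. (2026, Theorem 3.5) obtain the local counterpart

$$
\mathcal E_{k,T}:=\mathbb E[U_k\mid\tau>T]\le b_k,\qquad 1\le k\le T. \tag{2}
$$

This supports their proposal to compare preconditioners by the product $\kappa K$.

The proof of (2) uses their hypothesis (v): the moment bounds on $g_k$ continue to hold after conditioning on the future event $\{\tau>T\}$. One might expect this hypothesis to be removable, since discarding the runs that escape should favor runs of low loss. We show that the surviving runs can instead be far worse than unconditioned ones, and we find the exact order of the effect.

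**Main contributions.** Let $B$ be the barrier height of the basin and $R$ the ratio of the smoothness constant to the quadratic-growth constant. The upper bounds below assume regularity up to twice the basin radius and $\max\{U_1,C\}\le B/2$.

1. **The last iterate.** Inequality (2) holds at $k=T$ without hypothesis (v), for every $T$ (Theorem 3.2).

2. **Earlier iterates.** For $k<T$ it holds up to a factor exponential in $T-k$, and the exponent is sharp (Proposition 3.3). No constant multiple of (2) is valid, even for rank-one additive Gaussian noise in dimension three (Theorem 3.4).

3. **The conditional noise floor.** For unbiased noise of bounded variance, the worst long-run value of $T^{-1}\sum_{k\le T}\mathcal E_{k,T}$, over all dimensions, is
$$
\Theta\!\left(\alpha\,\kappa K\,\frac{R}{\log R}\right),
$$
provided $R_0\le R\le\kappa$ and $C\le c_2B$ for universal constants $R_0,c_2$ (Theorems 3.5 and 3.6). For convex objectives and $\alpha\le1/(2L)$, the corresponding floor is $O(\alpha K)$ (Proposition 3.7).

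Our examples satisfy hypotheses (i)–(iv) of Scott et al. and violate (v). They do not contradict that theorem. They show how far it can be extended.

## 2 Related work

Local analyses of SGD restrict attention to an event on which the iterates remain near the minimizers (Fehrman et al., 2020; Mertikopoulos et al., 2020; Weissmann et al., 2024). With suitably decreasing stepsizes this event has probability close to one, and dividing by that probability gives a conditional bound. With a constant stepsize the probability can decay exponentially, so the division eventually gives nothing. The closest work to ours is Scott et al. (2026), where hypothesis (v) avoids this loss.

Lower bounds for PL optimization include the deterministic result of Yue et al. (2023) and the stochastic results of Masiha et al. (2026) and Ou and Wang (2026). These concern the unconditioned error, for which (1) limits the floor to $C$. Our lower bound exceeds that limit by an unbounded factor. One component of our objective uses the chain idea of Carmon et al. (2020) and Yue et al. (2023), in which coordinates are released one at a time. Rare large shocks are also a standard device under variance assumptions; see, for example, Wu (2026).

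For absorbed Markov chains, the difference between the conditional terminal law and the conditional time average goes back to Darroch and Seneta (1965); see also Breyer and Roberts (1999). Champagnat and Villemonais (2021) control conditional laws by Lyapunov functions. Our survival estimate is the finite-time stability inequality of Kushner (1967, Chapter III), adapted to a basin. Our time-average upper bound combines the entropy cost of conditioning (Csiszár, 1984) with an exponential supermartingale in the style of Freedman (1975). To our knowledge, the sharp conditional floor for SGD and the instance attaining it are new.

## 3 Conditional convergence analysis

The substitution $w\mapsto\mathbf M^{1/2}w$ turns the $\mathbf M$-norm on parameters and the $\mathbf M^{-1}$-norm on gradients into the Euclidean norm. We therefore take $\mathbf M=I$. All constants should be read as constants in the preconditioned geometry, and each example transfers to any $\mathbf M$ of the appropriate size. Proofs are in the appendix.

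**Basin assumptions.** Let $\mathcal S\ne\varnothing$ be the set of minimizers of $F$ on an open set $\mathcal U$, with minimum value $F_*$. Put
$$
\mathcal N_r=\{w:\operatorname{dist}(w,\mathcal S)\le r\},\qquad \tau=\inf\{k:w_k\notin\mathcal N_r\},\qquad P_k=\mathbb P(\tau>k).
$$
The initial point $w_1\in\mathcal N_r$ is deterministic.

**Assumption 1.** The gradient $\nabla F$ is $L$-Lipschitz on an open convex set $\mathcal V$ with $\mathcal N_{2r}\subset\mathcal V\subset\mathcal U$. For some $\mu,\nu\in(0,L]$,
$$
\|\nabla F\|^2\ge2\mu(F-F_*)\ \text{ on }\mathcal N_r,\qquad F-F_*\ge\tfrac\nu2\operatorname{dist}(\cdot,\mathcal S)^2\ \text{ on }\mathcal N_{2r}.
$$

**Noise assumptions.** Let $\mathcal F_k$ be the history before $g_k$ is drawn.

**Assumption 2.** There are $\mu_0\in(0,1]$ and $K_G,K\ge0$ such that, whenever $w_k\in\mathcal N_r$,
$$
\langle\nabla F(w_k),\mathbb E[g_k\mid\mathcal F_k]\rangle\ge\mu_0\|\nabla F(w_k)\|^2,\qquad \mathbb E[\|g_k\|^2\mid\mathcal F_k]\le K_G\|\nabla F(w_k)\|^2+K.
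$$
The stepsize $\alpha>0$ satisfies $\alpha LK_G\le\mu_0$ and $\alpha\mu\mu_0<1$.

These are the local assumptions of Scott et al. with outer radius $r_+=2r$. We use neither their overshoot assumption nor hypothesis (v). Some results concern the following special case.

**Assumption 3.** Assumption 2 holds with $\mu_0=K_G=1$, and $g_k=\nabla F(w_k)+\xi_k$, where $\mathbb E[\xi_k\mid\mathcal F_k]=0$ and $\mathbb E[\|\xi_k\|^2\mid\mathcal F_k]\le K$.

Throughout, we write
$$
\rho=\alpha\mu\mu_0,\quad C=\frac{\alpha LK}{2\mu\mu_0},\quad B=\frac{\nu r^2}2,\quad H=\frac{Lr^2}2,\quad R=\frac L\nu=\frac HB,\quad \lambda=\frac{\rho C}B,
$$
and define $b_k$ as in (1) with these values of $\rho$ and $C$.

### 3.1 The last iterate

The quadratic upper model of the loss is at least $B$ on every step that leaves the basin, however far that step goes.

**Lemma 3.1.** Suppose Assumptions 1 and 2 hold. On $\{\tau>k\}$ set
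$$
Y_k=U_k-\alpha\langle\nabla F(w_k),g_k\rangle+\tfrac12L\alpha^2\|g_k\|^2.
$$
Then $U_k\le H$, $\|\nabla F(w_k)\|^2\le2LU_k$, and $\mathbb E[Y_k\mid\mathcal F_k]\le(1-\rho)U_k+\rho C$. Moreover, $Y_k\ge U_{k+1}$ if $\tau>k+1$, and $Y_k\ge B$ if $\tau=k+1$.

**Theorem 3.2 (Last iterate).** Suppose Assumptions 1 and 2 hold and $\max\{U_1,C\}<B$. For all $1\le k\le T$,
$$
\mathcal E_{T,T}\le b_T,\qquad P_T\ge\Big(1-\frac{U_1}B\Big)(1-\lambda)^{T-1},\qquad \mathcal E_{k,T}\le\frac{b_k}{1-b_k/B}\,(1-\lambda)^{-(T-k)}. \tag{3}
$$

Conditioning on survival up to the present therefore costs nothing. The survival estimate is positive at every horizon, and it implies the linear-in-$T$ estimate of Scott et al. in this setting.

### 3.2 Earlier iterates

The exponential factor in (3) is attained on a perfectly conditioned quadratic.

**Proposition 3.3.** Let $F(w)=\frac12\|w\|^2$ on $\mathbb R^2$, with $L=\mu=\nu=r=1$. Let $0<\alpha\le1/2$, $0<C\le B/2$ and $k=1+\lceil1/\alpha\rceil$. There are an initial point with $U_1=C$ and a state-dependent noise satisfying Assumption 3 such that
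$$
\mathcal E_{k,T}\ge\tfrac1{256}\min\{1,\ C(1-\lambda)^{-(T-k)}\}\qquad\text{for all }T\ge k.
$$

The failure of (2) requires neither state-dependent noise nor rare shocks.

**Theorem 3.4 (Gaussian noise).** For each $\delta\in(0,1/2]$ there are a $C^\infty$ function on $\mathbb R^3$ and an initial point with $U_1\le\delta$ that have the following properties. The inequalities of Assumption 1 hold on all of $\mathbb R^3$ with $L=1+\delta$ and $\mu=\nu=1-\delta$. For $r=1$, every $\alpha\in(0,1/4]$, every $K>0$, and i.i.d. noise $\xi_k\sim N(0,Ke_3e_3^\top)$,
$$
\liminf_{T\to\infty}\ \max_{k\le3/\alpha}\mathcal E_{k,T}\ge10^{-3}.
$$

Here $b_k\le\max\{\delta,\frac32\alpha K\}$, which can be arbitrarily small. Hence no constant multiple of (2) holds at every iterate.

### 3.3 The conditional noise floor

The preceding examples concern a short initial window. The loss at a typical time of a surviving run is measured by
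$$
\overline{\mathcal E}_T=\frac1T\sum_{k=1}^T\mathcal E_{k,T}.
$$
We call $\limsup_T\overline{\mathcal E}_T$ the *conditional noise floor*. Under hypothesis (v), it is at most $C$.

**Theorem 3.5 (Upper bound).** Suppose Assumptions 1 and 2 hold and $\max\{U_1,C\}\le B/2$. For every $T$,
$$
\overline{\mathcal E}_T\le6R\Big(C+\frac{U_1}{\rho T}\Big).
$$
If Assumption 3 also holds, then for a universal constant $c_1$,
$$
\overline{\mathcal E}_T\le c_1\frac{R}{\log 2R}\Big(C+\frac{U_1}{\rho T}\Big). \tag{4}
$$

Our main result shows that the floor in (4) has the right order, including the logarithm.

**Theorem 3.6 (Matching lower bound).** There are universal constants $R_0,c_2,c_3>0$ with the following property. Let $L,\mu,\nu,r>0$ satisfy $R_0\le R\le\kappa$. Then there are a $C^\infty$ function $F$ on $\mathbb R^d$, with $d\le\kappa$, and a minimizer $w_1$ such that:

1. The minimizers form a line, and the inequalities of Assumption 1 hold on all of $\mathbb R^d$.
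2. For every $\alpha\in(0,1/L]$ and $K>0$ with $C=\frac12\alpha\kappa K\le c_2B$, there is a centered distribution with at most nine atoms and variance at most $K$ such that SGD with additive i.i.d. noise from this distribution satisfies
$$
\lim_{T\to\infty}\mathbb P\Big(\frac1T\sum_{k=1}^TU_k\ge c_3\,C\,\frac R{\log R}\ \Big|\ \tau>T\Big)=1.
$$

In particular, $\liminf_T\overline{\mathcal E}_T\ge c_3CR/\log R$.

Since the assumptions hold globally, (1) gives $\mathbb E\,U_k\le C$ at all times for the same process. The factor $R/\log R$ is therefore caused entirely by discarding the runs that escape. When $\nu=\mu$, the worst conditional floor is $\Theta(\alpha K\kappa^2/\log\kappa)$.

Nonconvexity is necessary for this effect under Assumption 3.

**Proposition 3.7 (Convex objectives).** Suppose Assumptions 1 and 3 hold and $F$ is convex on $\mathcal V$. If $\alpha\le1/(2L)$, $\alpha K\le B/2$ and $\operatorname{dist}(w_1,\mathcal S)^2\le r^2/2$, then
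$$
\overline{\mathcal E}_T\le10\Big(\alpha K+\frac{\operatorname{dist}(w_1,\mathcal S)^2}{\alpha T}\Big).
$$

## 4 The worst-case instance

We describe the instance of Theorem 3.6 in normalized units. It depends on integers $2\le m\le n$, which will be of order $R$ and $\kappa$, respectively.

### 4.1 The objective

Fix a nondecreasing $C^\infty$ function $h$ with $h=0$ on $(-\infty,0]$ and $h=1$ on $[1,\infty)$. Define the even functions
$$
\sigma(v)=h(|v|-1),\qquad \beta(v)=h(7-|v|),
$$
$$
\psi(v)=\int_0^{|v|}s\,[h(s-2)-h(s-5)]\,ds,\qquad \phi(v)=\tfrac12v^2-\psi(v).
$$
Then $0\le\psi\le16$ and $\phi(v)\ge v^2/18$. The function $\phi$ is flat on $3\le|v|\le5$.

Choose a nonnegative, compactly supported $C^\infty$ function $a$ with $a'\ge8+16\|\beta'\|_\infty$ on $[-7,7]$. Then choose $\eta\in(0,1/2]$ with
$$
\eta\,\|\sigma'\|_\infty(\|a\|_\infty+16)\le\tfrac12. \tag{5}
$$
These choices do not depend on $m$ or $n$. With the convention $z_0=0$, set
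$$
G(z)=\sum_{i=1}^n\Big\{\phi(z_i)+\eta\,[1-\sigma(z_{i-1})]\,\psi(z_i)\Big\},
$$
$$
W(t,X,u)=\phi(u)+\eta\Big\{\tfrac12X^2+[1-h(t-1)\beta(X)]\,\psi(u)-h(t)\,a(X)\,\sigma(u)\Big\}.
$$
For $w=(t,x,u,y)\in\mathbb R^3\times\mathbb R^n$, put $X=x/\sqrt m$ and $z=\sqrt{n/m}\;y$, and define
$$
F(w)=W(t,X,u)+\frac mn\,G(z),\qquad r^2=32m,\qquad w_1=(-1,0,0,0).
$$

**Lemma 4.1.** The minimum of $F$ is $0$, attained exactly on the $t$-axis. There are universal constants $L_0\ge5$ and $c_0\in(0,1]$ such that, globally, $F$ is $L_0$-smooth, is $(c_0/n)$-PL, and has quadratic growth with constant $c_0/m$. In addition, $G$ is $(c_0/n)$-PL, and $(x,u)\mapsto W(t,x/\sqrt m,u)$ is $(c_0/m)$-PL for each $t$.

The basin is thus
$$
\mathcal N_r=\Big\{X^2+\frac{u^2}m+\frac{\|z\|^2}n\le32\Big\}. \tag{6}
$$
A gradient step changes $X$ by $-(\alpha/m)\partial_XW$ and changes $z$ by $-\alpha\nabla G(z)$.

### 4.2 The noise

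Set
$$
q=\frac{\alpha^2K}{84},\qquad p=\frac qm,\qquad \ell=\lceil1/q\rceil,\qquad N=2\ell\lceil A\log m\rceil,\qquad A=11e^{12}.
$$
The hypotheses of Theorem 3.6 will ensure $q\le1/2$ and $pN\le1$.

The displacement $-\alpha\xi_k$ has two independent parts. The first is a *kick*, which adds $+4$ or $-4$ to $u$ with probability $q/2$ each and is zero otherwise. The second acts on $(t,z)$ as follows.

| Outcome | Probability | Change in $z$ | Change in $t$ |
|---|---|---|---|
| quiet | $1-4p/3$ | $0$ | $p$ |
| spike | $p$ | $4\cdot\mathbf 1$ | $p-pN$ |
| crash | $p/3$ | $-12\cdot\mathbf 1$ | $p-3(1-pN)$ |

Both parts have mean zero. In the original coordinates,
$$
\alpha^2\,\mathbb E\|\xi_k\|^2\le16q+16mp+48mp+4p\le84q=\alpha^2K.
$$

### 4.3 Why the survivors have high loss

A crash always leaves the basin. Among surviving runs, the noise along the line of minimizers therefore has a drift toward larger $t$. This drift does not increase the loss, but it changes the effect of a kick. For $t\le0$, a kick simply decays. For $t\ge2$, it places the iterate on the flat part of $\phi$, from which gradient descent carries $X$ out of the basin.

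Only spikes move a surviving run back toward smaller $t$. Avoiding the dangerous region takes about one spike every $N$ steps, which is of order $m/\log m$ times their natural frequency. Our choice of $N$ makes this atypical behavior more likely than surviving in the dangerous region.

Each spike raises the loss to order $m$. The chain $G$ then releases its coordinates one at a time, so the loss stays high for order $n/\alpha$ steps. The resulting average loss has order $mn/(\alpha N)$, which is of order $\alpha K\,nm/\log m$. Appendix B.4 proves these statements.

## 5 Conclusion

Within the stated range of parameters, conditioning on survival preserves the classical bound at the last iterate and can destroy it at earlier iterates. For unbiased noise of bounded variance, it multiplies the worst time-averaged floor by $\Theta(R/\log R)$. The product $\kappa K$ thus controls the final loss of the retained runs, while their training curves also depend on the shape of the basin in the preconditioned metric.

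Three limitations remain. Our instance has dimension proportional to $\kappa$, and we do not determine the worst case in fixed dimension. Its noise law depends on the stepsize, and its universal constants are not optimized. Finally, for the more general oracles of Assumption 2, our upper and lower bounds differ by a factor $\log R$.

# Appendix

## A Proofs of the upper bounds

### A.1 Proof of Lemma 3.1

Write $w=w_k$. The gradient vanishes on $\mathcal S$, so smoothness gives $\|\nabla F(w)\|\le Lr$ and $U_k\le H$. The quadratic
$$
Q(v)=U_k+\langle\nabla F(w),v-w\rangle+\tfrac L2\|v-w\|^2
$$
dominates $F-F_*$ on $\mathcal N_{2r}$, and $Y_k=Q(w_{k+1})$. Evaluating $Q$ at $w-\nabla F(w)/L\in\mathcal N_{2r}$ gives $\|\nabla F(w)\|^2\le2LU_k$. Assumption 2 and the PL inequality give
$$
\mathbb E[Y_k\mid\mathcal F_k]\le U_k-\tfrac12\alpha\mu_0\|\nabla F(w)\|^2+\tfrac12L\alpha^2K\le(1-\rho)U_k+\rho C.
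$$

If $w_{k+1}\in\mathcal N_{2r}$, then $Y_k\ge U_{k+1}$, and quadratic growth makes this at least $B$ when $w_{k+1}\notin\mathcal N_r$. If $w_{k+1}\notin\mathcal N_{2r}$, the segment from $w$ to $w_{k+1}$ contains a point $v$ at distance $2r$ from $\mathcal S$. Since $\|v-w\|\ge r\ge\|\nabla F(w)\|/L$, the function $Q$ is nondecreasing along the segment beyond $v$. Hence $Y_k\ge Q(v)\ge B$. ∎

### A.2 Proof of Theorem 3.2

By Lemma 3.1,
$$
(B-U_{k+1})\mathbf 1_{\{\tau>k+1\}}\ge(B-Y_k)\mathbf 1_{\{\tau>k\}}.
$$
Suppose that $P_k>0$ and $\mathcal E_{k,k}\le b_k$, as is true for $k=1$. Taking expectations yields
$$
\mathbb E[B-U_{k+1};\,\tau>k+1]\ge P_k\big[B-(1-\rho)\mathcal E_{k,k}-\rho C\big]\ge P_k(B-b_{k+1})>0. \tag{7}
$$
Thus $P_{k+1}>0$, and the left side equals $P_{k+1}(B-\mathcal E_{k+1,k+1})$. Since $P_{k+1}\le P_k$, we obtain $\mathcal E_{k+1,k+1}\le b_{k+1}$. This proves the first claim by induction.

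For $v\ge0$,
$$
B-(1-\rho)v-\rho C-(1-\lambda)(B-v)=\rho v(1-C/B)\ge0.
$$
Iterating the first inequality in (7) therefore gives
$$
BP_T\ge P_T(B-\mathcal E_{T,T})\ge(1-\lambda)^{T-k}P_k(B-b_k).
$$
The case $k=1$ is the second claim. The third follows from $\mathcal E_{k,T}\le\mathcal E_{k,k}P_k/P_T$. ∎

### A.3 Proof of Theorem 3.5

Put $\Gamma=U_1+\rho CT$. Theorem 3.2 and the inequality $-\log(1-v)\le2v$ on $[0,1/2]$ give $\log(1/P_T)\le2\Gamma/B$. By Jensen's inequality under $\mathbb P(\cdot\mid\tau>T)$, for every $\theta>0$,
$$
\theta T\,\overline{\mathcal E}_T\le\log\mathbb E\Big[e^{\theta\sum_{k\le T}U_k};\,\tau>T\Big]+\frac{2\Gamma}B. \tag{8}
$$

*General oracles.* On $\{\tau>k\}$, Lemma 3.1 gives
$$
\mathbb E\big[(H+U_{k+1})\mathbf 1_{\{\tau>k+1\}}\mid\mathcal F_k\big]\le H+(1-\rho)U_k+\rho C\le(H+U_k)\exp\Big(\frac{\rho C}H-\frac{\rho U_k}{2H}\Big).
$$
Iterate this inequality and use $1+U_T/H\ge e^{\rho U_T/(2H)}$. For $\theta=\rho/(2H)$, the logarithm in (8) is then at most $\Gamma/H$. Hence $\overline{\mathcal E}_T\le(2+4R)\Gamma/(\rho T)$, which proves the first claim because $R\ge1$.

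*Unbiased noise.* Expanding $Y_k$ gives $Y_k\le(1-\rho)U_k+D_k$, where
$$
D_k=-\alpha(1-\alpha L)\langle\nabla F(w_k),\xi_k\rangle+\tfrac12L\alpha^2\|\xi_k\|^2.
$$
Let $\bar D_k=\min\{D_k,H\}$. On $\{\tau>k+1\}$ we have $U_{k+1}\le H$, and so $U_{k+1}\le(1-\rho)U_k+\bar D_k$. On $\{\tau>k\}$ we have $\mathbb E[\bar D_k\mid\mathcal F_k]\le\rho C$ and
$$
\bar D_k^2\le2\alpha^2\|\nabla F(w_k)\|^2\|\xi_k\|^2+2\min\{\tfrac12L\alpha^2\|\xi_k\|^2,H\}^2\le5HL\alpha^2\|\xi_k\|^2.
$$
Thus $\mathbb E[\bar D_k^2\mid\mathcal F_k]\le10H\rho C$.

For $s>0$ and $v\le s$, we have $e^v\le1+v+\frac12e^sv^2$. Applying this to $v=s\bar D_k/H$ gives
$$
\mathbb E\big[e^{sU_{k+1}/H}\mathbf 1_{\{\tau>k+1\}}\mid\mathcal F_k\big]\le\exp\Big(\frac sH\big[U_k-\rho U_k+(1+5se^s)\rho C\big]\Big). \tag{9}
$$
Iterate (9) and use $U_T\ge\rho U_T$. For $\theta=s\rho/H$, the logarithm in (8) is at most $s(1+5se^s)\Gamma/H$. Therefore
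$$
\rho T\,\overline{\mathcal E}_T\le\Big(1+5se^s+\frac{2R}s\Big)\Gamma. \tag{10}
$$
Taking $s=\frac12\log2R$ proves (4). ∎

### A.4 Proof of Proposition 3.7

Let $Z_k=\operatorname{dist}(w_k,\mathcal S)^2$. The set $\mathcal S$ is closed because $\mathcal N_{2r}\subset\mathcal V$. On $\{\tau>k\}$, let $\pi_k$ be a nearest point of $\mathcal S$ and put $v_k=w_k-\alpha\nabla F(w_k)-\pi_k$. Convexity and Lemma 3.1 give
$$
\|v_k\|^2\le Z_k-2\alpha U_k+2L\alpha^2U_k\le Z_k-\alpha U_k.
$$
Hence $Z_{k+1}\le Z_k-\alpha U_k+D_k$, where $D_k=-2\alpha\langle v_k,\xi_k\rangle+\alpha^2\|\xi_k\|^2$. As in A.3,
$$
\mathbb E[D_k\mid\mathcal F_k]\le\alpha^2K,\qquad \mathbb E[\min\{D_k,r^2\}^2\mid\mathcal F_k]\le10r^2\alpha^2K.
$$

We have $\alpha U_k\ge\frac12\alpha\nu Z_k$, and exit implies $Z_{k+1}>r^2$. The argument of A.2 therefore applies to $Z_k$, with $(\rho,C,B)$ replaced by $(\alpha\nu/2,\,2\alpha K/\nu,\,r^2)$. It gives $\log(1/P_T)\le2(Z_1+\alpha^2KT)/r^2$.

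Since $\alpha U_k\le Z_k\le r^2$, inequality (9) holds with $U_k$, $\rho U_k$, $\rho C$ and $H$ replaced by $Z_k$, $\alpha U_k$, $\alpha^2K$ and $r^2$. The resulting form of (10) is
$$
\alpha T\,\overline{\mathcal E}_T\le(1+5se^s+2/s)(Z_1+\alpha^2KT).
$$
At $s=1/2$ the first factor is less than $10$. ∎

## B Proofs of the lower bounds

### B.1 Proof of Proposition 3.3

Here $C=\alpha K/2\le1/4$ and $\lambda=\alpha^2K$. Start at $(\sqrt{2C},0)$ and add no noise to the first coordinate. That coordinate is positive and strictly decreasing, so it determines the step number $j$.

If the second coordinate is nonzero, add no noise. If it is zero, then with probability $\lambda$ move it to $\pm1/2$ when $j<k$, and to $\pm1$ when $j\ge k$, with a uniform sign. Assumption 3 holds.

A jump with $j<k$ guarantees survival forever, while a jump with $j\ge k$ leaves the basin. An early jump has probability
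$$
\pi=1-(1-\lambda)^{k-1}\ge1-e^{-\alpha K}\ge C.
$$
It implies $U_k\ge\frac18(1-\alpha)^{2/\alpha}\ge\frac1{128}$. Consequently,
$$
\mathcal E_{k,T}\ge\frac1{128}\cdot\frac{\pi}{\pi+(1-\lambda)^{T-k}},
$$
which gives the claim. ∎

### B.2 Proof of Theorem 3.4

*The function.* We use coordinates $(t,z,y)\in\mathbb R^3$ and the cutoff $h$ of Section 4.1. For a small $\varepsilon>0$, define
$$
\Psi(y)=h(4|y|-2),\qquad \chi(z)=h(4z/\delta-1),
$$
$$
f_1(t)=\int_{-\infty}^th(s+1)h(2-s)\,ds,\qquad f_2(t)=\varepsilon^2\,[1-h(32t/\varepsilon)],
$$
$$
F=\tfrac12(z^2+y^2)+\varepsilon\,\Psi(y)\,[\chi(z)f_1(t)+f_2(t)],\qquad w_1=(\varepsilon/16,\ \delta,\ 0).
$$
The perturbation is nonnegative, vanishes for $|y|\le1/2$, and has $C^2$ norm $O_\delta(\varepsilon)$. For small $\varepsilon$, the minimizers therefore form the $t$-axis and the claimed constants $L,\mu,\nu$ are valid. Also $U_1=\delta^2/2$.

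Decrease $\varepsilon$, depending only on $\delta$, so that $|f_2'|\le1/2$, $\varepsilon^3\|\Psi'\|_\infty\le1/2$, and $z\le\partial_zF\le2z$ for $z\ge0$. Then $(1-2\alpha)z_k\le z_{k+1}\le(1-\alpha)z_k$. Hence $\chi(z_k)=1$ for $k-1\le1/(4\alpha)$, and $\chi(z_k)=0$ for $k\ge k_0:=1+\lceil2/\alpha\rceil$.

*Two survival rates.* If $t_{k_0}\ge\varepsilon/32$ or $t_{k_0}\le0$, then $t$ is constant after time $k_0$. The coordinate $y$ is then a Markov chain with Gaussian transitions of variance $\alpha^2K$. Its mean maps in the two cases are
$$
M_0(y)=(1-\alpha)y,\qquad M_1(y)=(1-\alpha)y-\alpha\varepsilon^3\Psi'(y).
$$
We have $|M_1|\le|M_0|$, with strict inequality on a nonempty open subset of $[-1,1]$. Let $Q_0,Q_1$ be the transition operators of these chains, killed outside $[-1,1]$.

Jentzsch's theorem (1912) states that an integral operator with a continuous, strictly positive kernel on a compact interval has a simple positive eigenvalue that strictly dominates the rest of its spectrum in modulus, with a positive continuous eigenfunction. Let $\theta_0$ and $f$ be this pair for $Q_0$. Then $\theta_0^{-j}Q_0^j1$ converges to a positive multiple of $f$.

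The Gaussian convolution of the indicator of a bounded symmetric interval is even and strictly decreasing in $|y|$. By taking mixtures, $Q_0$ preserves nonnegative even functions that are nonincreasing in $|y|$, so $f$ is such a function. For the same reason, the Gaussian convolution $\Phi$ of $f\mathbf 1_{[-1,1]}$ is strictly decreasing in $|y|$.

Since $Q_if=\Phi\circ M_i$, we get $Q_1f\ge\theta_0f$, strictly on an open set. Positivity of the kernel gives $Q_1^2f>\theta_0^2f$ on all of $[-1,1]$. By compactness and boundedness of the kernel, there are $\theta_1>\theta_0$ and $r'\in(4/5,1)$ such that the second chain, killed outside $[-r',r']$, has an operator $\widetilde Q_1$ with $\widetilde Q_1^2f\ge\theta_1^2f$ on that interval. It therefore survives $j$ steps with probability at least a positive constant times $\theta_1^j$. The first chain survives $j$ steps with probability $O(\theta_0^j)$.

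*The better rate is reachable.* Choose $k_1\ge k_0$ with $\delta^2(1-\alpha)^{2(k_1-1)}\le1-r'^2$. The event that $y_k\in[3/4,4/5]$ for all $2\le k\le k_1$ has positive probability, and it keeps these iterates in the basin.

On this event, each step $k=2,\dots,1+\lfloor1/(4\alpha)\rfloor$ lowers $t$ by at least $\alpha\varepsilon/2$ as long as $t>0$. There are at least $1/(8\alpha)$ such steps, and $t$ cannot increase once it is nonpositive. Thus $t_{k_0}\le0$. It follows that $P_T\ge c\,\theta_1^T$ for some $c>0$ independent of $T$, and so
$$
\mathbb P(t_{k_0}\ge\varepsilon/32\mid\tau>T)=O\big((\theta_0/\theta_1)^T\big)\longrightarrow0.
$$

*The cost in loss.* Step $k$ lowers $t$ by at most $\alpha\varepsilon\Psi(y_k)$, and $U_k\ge\Psi(y_k)/8$. Hence $t_{k_0}<\varepsilon/32$ implies $\sum_{k<k_0}U_k\ge1/(256\alpha)$. Since $k_0-1\le3/\alpha$, we obtain
$$
\liminf_T\max_{k\le3/\alpha}\mathcal E_{k,T}\ge1/768.\qquad∎
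$$

### B.3 Proof of Lemma 4.1

*Smoothness and growth.* The second derivatives of $W$ are bounded, and $\nabla^2G$ is tridiagonal with uniformly bounded entries. This gives $L_0$.

By (5), $\eta\|a\|_\infty|\sigma'|\le\frac12|\phi'|$, and so $\eta\|a\|_\infty\sigma\le\frac12\phi$. Therefore
$$
\frac{u^2}{36}+\frac{\eta X^2}2\le W\le\frac{u^2+X^2}2,\qquad \frac{\|z\|^2}{18}\le G\le\frac{\|z\|^2}2. \tag{11}
$$
These inequalities identify the minimizers and give quadratic growth with a constant of order $1/m$.

*The coordinate derivatives.* Put $\omega_u=1-h(t-1)\beta(X)$, $\omega_i=1-\sigma(z_{i-1})$ and $z_{n+1}=0$. Then
$$
\partial_uW=\phi'(u)+\eta\omega_u\psi'(u)-\eta h(t)a(X)\sigma'(u),
$$
$$
\partial_iG=\phi'(z_i)+\eta\omega_i\psi'(z_i)-\eta\psi(z_{i+1})\sigma'(z_i).
$$
Let $v$ be $u$ or $z_i$, and let $\omega\in[0,1]$ be its coefficient. By (5), the corresponding derivative equals $\gamma v$ with $\gamma\in[0,1]$, and

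$$
\begin{aligned}
&\gamma\ge\tfrac12&&\text{if }|v|\notin(2,6),\\
&\gamma\ge\eta&&\text{if }\omega=1,\\
&\gamma=0&&\text{if }\omega=0\text{ and }3\le|v|\le5.
\end{aligned}\tag{12}
$$

*The PL inequality for $G$.* If all $|z_i|\le1$, then $\nabla G=z$. Otherwise the first index with $|z_i|>1$ has $\omega_i=1$, so $\|\nabla G\|\ge\eta$. Separating the coordinates with $2<|z_i|<6$ gives
$$
2G\le\|z\|^2\le4\|\nabla G\|^2+36n\le(4+36n/\eta^2)\|\nabla G\|^2.
$$

*The PL inequality for $W$.* Write $\nabla'W=(\partial_XW,\partial_uW)$. If $|u|\le1$, then $\nabla'W=(\eta X,u)$.

Suppose $|u|>1$. By (12), $|\partial_uW|\ge\eta$ unless $2<|u|<6$ and $\omega_u<1$. The latter condition forces $t>1$ and $|X|<7$. Whenever $t\ge1$, $|X|\le7$ and $|u|\ge2$, the choice of $a$ gives
$$
\partial_XW=\eta\,[X-h(t-1)\beta'(X)\psi(u)-a'(X)]\le-\eta. \tag{13}
$$
Thus $\|\nabla'W\|\ge\eta$ whenever $|u|>1$.

The difference $\nabla'W-(\eta X,u)$ is bounded in norm by a universal constant $c$. Hence $\|(\eta X,u)\|\le(1+c/\eta)\|\nabla'W\|$ in all cases. With (11), this is a PL inequality in $(X,u)$ with a universal constant. Passing to $x=\sqrt m\,X$ loses at most a factor $m$.

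Finally, $y\mapsto\frac mnG(\sqrt{n/m}\,y)$ has the same PL constant as $G$. The two summands of $F$ involve disjoint variables and $m\le n$, so $F$ is $(c_0/n)$-PL for a universal $c_0$. ∎

### B.4 Proof of Theorem 3.6

Take $m=\lfloor c_0R/L_0\rfloor$ and $n=\lfloor c_0\kappa/L_0\rfloor$. Rescaling $w$ and $F$ preserves $R$, $\kappa$, $\alpha L$, $C/B$ and the ratios $U_k/C$. We may therefore assume $L=L_0$ and $r^2=32m$. Lemma 4.1 then proves part 1, and $d=n+3\le\kappa$ when $R_0$ is large.

In these units $\alpha\le1/5$, $B\le16$, and $qn/\alpha\le C/42\le c_2$. Hence
$$
\frac{\alpha\ell}m\ge\frac{\alpha\ell}n\ge\frac1{c_2}. \tag{14}
$$
We take $c_2$ to be a sufficiently small universal constant. In particular, $q\le1/2$ and $1\le\ell q\le2$. We take $R_0$ large enough that $m\ge e^{19}$ and $pN\le4\lceil A\log m\rceil/m\le1$.

We use three facts repeatedly.

- By (12), a gradient step multiplies $u$ and each $z_i$ by a factor in $[1-\alpha,1]$.
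- A gradient step with $\alpha\le1/L_0$ multiplies the optimality gap of an $L_0$-smooth, $\mu'$-PL function by at most $1-\alpha\mu'$.
- A crash from any point of the basin leaves it, since $12>2\sqrt{32}$.

Let $J_k$ be the number of spikes in steps $1,\dots,k-1$. We have $\partial_tW\le0$ everywhere, with equality for $t\le0$. Until the first crash, therefore,
$$
t_k\ge-1+p\,(k-1-NJ_k), \tag{15}
$$
with equality as long as the right side has remained nonpositive.

**Step 1: spikes force high loss.** Until the first crash, all coordinates of $z$ are nonnegative. Immediately after a spike they are all at least $4$. Call this time $0$, follow gradient descent on $G$, and put $j_0=\lfloor1/(2\alpha)\rfloor$.

A coordinate that is at least $4$ stays at least $2$ for the next $j_0$ steps. If $z_{i-1}\ge2$ and $z_i\ge4$, then $z_i\ge4$ also holds after the next step. Indeed, $z_i$ does not move when it lies in $[4,5]$, by (12), and it shrinks by a factor no smaller than $4/5$ when it exceeds $5$. By induction on $i$, we have $z_i\ge4$ through time $(i-1)j_0$.

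At least $n/2$ coordinates thus remain at least $4$ through time
$$
\Delta:=\lfloor n/2\rfloor\,j_0\ge\frac n{12\alpha}.
$$
During this period $F\ge\frac mn\cdot\frac n2\,\phi(4)\ge m$. A second spike within the period would give $\|z\|^2\ge16n+48\cdot\frac n2=40n$, which is outside the basin (6). On $\{\tau>T\}$, every spike except possibly the last therefore completes its period before the next spike. Hence
$$
\sum_{k=1}^TU_k\ge(J_T-1)\,m\Delta\qquad\text{on }\{\tau>T\}. \tag{16}
$$

**Step 2: a lower bound on survival.** Divide the steps into blocks of length $N$. Let $\mathcal A$ be the event that each of the first $\lceil T/N\rceil$ blocks contains no crash and exactly one spike, which lies in its first half. Each block has this property independently, with probability
$$
\tfrac12Np\,(1-4p/3)^{N-1}\ge e^{-3}/m.
$$
On $\mathcal A$ we have $k-1-NJ_k<N$ for $k\le T$. Thus (15) is an equality and $t_k\le0$. Since $\partial_XW=\eta X$ for $t\le0$, we also have $X_k=0$.

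Spikes on $\mathcal A$ are at least $\ell$ steps apart. Suppose $\|z\|\le5\sqrt n$ just after one of them, as is true for the first. By (11) and (14), just before the next spike is added,
$$
\|z\|^2\le18\cdot\tfrac{25}2\,n\,e^{-c_0/c_2}\le n.
$$
By induction, $\|z\|^2\le25n$ through time $T$.

On $\mathcal A$, the coordinate $u$ agrees through time $T$ with the chain
$$
\tilde u_{k+1}=\tilde u_k-\alpha(\phi'+\eta\psi')(\tilde u_k)+\text{kick}_k,\qquad\tilde u_1=0.
$$
This chain is independent of $\mathcal A$. Let $I=[-\frac\pi2\sqrt m,\frac\pi2\sqrt m]$ and $f(v)=\cos(v/\sqrt m)\mathbf 1_I(v)$. A gradient step does not decrease $f$, and $f(v)\ge\cos(v/\sqrt m)$ for every $v$ within distance $4$ of $I$. For $\tilde u_k\in I$, it follows that
$$
\mathbb E[f(\tilde u_{k+1})\mid\tilde u_k]\ge\big[1-q+q\cos(4/\sqrt m)\big]f(\tilde u_k)\ge(1-8p)f(\tilde u_k).
$$
The chain therefore stays in $I$ through time $T$ with probability at least $(1-8p)^T\ge e^{-16T/N}$.

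When this event and $\mathcal A$ both occur, the left side of the inequality in (6) is at most $\pi^2/4+25<32$. We conclude that
$$
P_T\ge(e^{19}m)^{-\lceil T/N\rceil}\ge m^{-2\lceil T/N\rceil}. \tag{17}
$$

**Step 3: an isolated kick causes exit when $t\ge2$.** Call a block of $3\ell$ steps *fatal* if it contains exactly one kick and that kick lies in its middle third. We claim that the iterates cannot remain in $\mathcal N_r\cap\{t\ge2\}$ throughout a fatal block.

Suppose they do. Then $|X|<6$ and $|u|<6\sqrt m$ throughout the block. Apart from the kick, $(x,u)$ follows gradient descent on $W(2,x/\sqrt m,u)$.

While $|u|\ge6$, each step lowers $|u|$ by at least $6\alpha$. After $\lceil\sqrt m/\alpha\rceil\le\ell/2$ steps we therefore have $|u|\le6$, and $W\le36$ by (11). By Lemma 4.1 and (14), the remaining steps of the first third reduce $W$ to at most $36e^{-c_0/(2c_2)}$. For small $c_2$, (11) then gives $|X|,|u|\le1$ until the kick is added.

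After the kick, $3\le|u|\le5$. Since $|X|<6$ and $t\ge2$, we have $\omega_u=0$, so $u$ stays fixed by (12). By (13), each subsequent step raises $X$ by at least $\alpha\eta/m$. The steps after the kick thus raise $X$ by at least $\eta/c_2>7$. This contradicts $|X|<6$ and proves the claim.

**Step 4: survivors have many spikes.** Suppose that $\tau>T$ and $J_T\le T/(4N)$. For large $T$, (15) gives
$$
t_k\ge-1+p\,(T/4-1)\ge2\qquad\text{for }T/2\le k\le T.
$$
For large $T$, this interval contains a fixed family of at least $T/(7\ell)$ disjoint blocks of $3\ell$ steps. By Step 3, none of them is fatal.

Whether a block is fatal depends only on its kicks. The blocks are therefore fatal independently, each with probability $\ell q(1-q)^{3\ell-1}\ge e^{-12}$. By the choice of $A$,
$$
\mathbb P\Big(\tau>T,\ J_T\le\frac T{4N}\Big)\le\exp\Big(-\frac{e^{-12}T}{7\ell}\Big)\le m^{-3T/N}.
$$
Dividing by (17) gives
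$$
\mathbb P\Big(J_T\le\frac T{4N}\ \Big|\ \tau>T\Big)\le m^{2-T/N}\longrightarrow0.
$$

By (16), with conditional probability tending to one,
$$
\frac1T\sum_{k=1}^TU_k\ge\frac{m\Delta}{5N}\ge\frac{m\,n\,\alpha K}{240\cdot84\,\lceil A\log m\rceil}.
$$
The integers $m$ and $n$ are within universal factors of $R$ and $\kappa$, and $C=\frac12\alpha\kappa K$. The last expression is therefore at least $c_3CR/\log R$ for a universal $c_3>0$. ∎
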